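\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\mI}{{\mathcal I}}
\newcommand{\mJ}{{\mathcal J}}
\newcommand{\mK}{{\mathcal K}}
\newcommand{\mR}{{\mathcal R}}
\newcommand{\mS}{{\mathcal S}}
\newcommand{\bR}{{\mathbb R}}
\newcommand{\bZ}{{\mathbb Z}}
\newcommand{\bE}{{\mathbb E}}
\newcommand{\coS}{\langle\mS\rangle}
\newcommand{\smax}{\sigma_{\max}}

\begin{document}
\title{Stability of Concave Switching by Time Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A switched network can serve only certain combinations of its queues at once. Walton gave two stability theorems for such networks, valid when the load lies in the interior of the convex hull of the schedules. We give short, self-contained proofs of both.

For multihop networks with fixed routing, the theorem states that the fluid model of the Proportional Scheduler is stable. Earlier proofs differentiate an entropy function that is singular at empty queues. We instead compare the present service rates with an exponential average of the future ones. The product rule and Fatou's lemma then replace the analysis of the entropy function. The proof covers empty queues and routes with no arrivals, and it gives an explicit draining time. For single-hop networks with i.i.d.\ arrivals of finite mean, we obtain positive recurrence of the $(\alpha,g)$-switch policies from a one-step drift bound, without a fluid limit.
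\end{abstract}

\section{Introduction}\label{sec1}
In a switched network, a policy selects in each time slot one of finitely many schedules, which fixes how many packets each queue may send. The MaxWeight and BackPressure policies of Tassiulas and Ephremides \cite{TaEp92} stabilize such networks throughout the interior of the capacity region. When packets make several hops, however, BackPressure has to sort them by route or destination.

Walton \cite{Wa14} studied policies that maximize a concave function of the mean schedule. Among them is the Proportional Scheduler, which applies Kelly's proportional fairness criterion \cite{Ke97} to the total backlog at each link. Although it ignores routes, its multihop fluid model is stable at every interior load. The underlying entropy method goes back to Bramson \cite{Br96} for processor sharing networks and to Massouli\'e \cite{Ma07} for bandwidth sharing networks. It was extended to FIFO queues by Bramson, D'Auria and Walton \cite{BDW14}, and Dai and Harrison \cite{DaHa20} give a textbook account.

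This paper gives simpler proofs of the two theorems of \cite{Wa14}. The main simplification is in the multihop theorem.

\subsection{Policies and Results}
Let $\coS$ be the convex hull of the schedules. At link backlogs $q$, the fluid version of the Proportional Scheduler solves
\[
\text{maximize}\qquad \sum_{j} q_j\log s_j\qquad\text{over}\qquad s\in\coS .
\]
Each link then divides its rate among its classes of packets in proportion to their backlogs. Write $x_i$ for the backlog of class $i$, $\lambda_i(x)$ for its service rate, and $\bar a_i$ for the arrival rate of its route. The known stability proofs are built on the function
\[
H(x)=\sum_i x_i\log\frac{\lambda_i(x)}{\bar a_i}.
\]
This function is awkward for two reasons. It contains the optimizer $\lambda(x)$, which can be discontinuous where queues vanish. It also has terms of the form $x_i\log x_i$, so it is not Lipschitz, and a bound on $\frac{d}{dt}H(x(t))$ at almost every time cannot be integrated without further argument.

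We replace $\lambda(x(t))$ by an exponential average $v(t)$ of the future service rates. It satisfies $\dot v=n(v-\lambda)$, where $1/n$ is the averaging time. An average of feasible rates is feasible, so it cannot beat the present rates in the present optimization. Hence
\[
\sum_i x_i\frac{d}{dt}\log v_i
= n\sum_i x_i\Big(1-\frac{\lambda_i}{v_i}\Big)
\le n\sum_{i:x_i>0} x_i\log\frac{v_i}{\lambda_i}\le 0 .
\]
This line takes the place of the differential calculus of $H$. It leads to Theorem \ref{thm2}: with fixed routing and load in the interior of $\coS$, every fluid solution drains within an explicit multiple of its initial mass. Theorem \ref{thm1} is the single-hop result: with i.i.d.\ arrivals whose mean is in the interior of $\coS$, the $(\alpha,g)$-switch policies are positive recurrent.

\subsection{Contributions}
There are two proofs of the multihop theorem in \cite{Wa14}. The first reduces it to the theorem of \cite{Ma07}, which allows Markovian routing. That theorem uses convex duality to obtain the regularity of $H$. It then needs two bounds on Dini derivatives, a real-variable lemma to integrate them, a matrix inequality and a compactness argument \cite[Lemmas 1--3 and 5--7]{Ma07}. The second proof finds the partial derivatives of $H$ from a continuity result of Kelly and Williams \cite{KeWi04}, and then applies the chain rule and Pinsker's inequality. Those derivatives are computed at positive backlogs only, so solutions that meet the boundary still call for an analysis like that of \cite{Ma07}.

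In comparison, this paper offers the following.
\begin{itemize}
\item The multihop proof consists of one averaging estimate and two elementary inequalities. It uses no continuity or differentiability of $H$ or of the optimizer, no duality and no Dini derivatives.
\item It applies however the fluid equations are interpreted at empty queues, and it allows routes with arrival rate zero.
\item The single-hop proof works directly with the Markov chain. It needs neither a fluid limit theorem nor second moments.
\end{itemize}

Several ingredients are borrowed. The quantity that we integrate is, up to a small shift of the arrival rates, the entropy dissipation of \cite{Br96,Ma07,Wa14}. Lemma \ref{lem:opt} is a form of \cite[Lemma 1]{Wa14}, and passing over empty classes is the fixed-route case of \cite[Lemma 5(i)]{Ma07}. Lemma \ref{lem:route} combines the summation by parts in Walton's second proof with the classical Hellinger bound on relative entropy. All of these are proved below. Exponential averaging in time is a standard device for parabolic equations, see Landes \cite{La81}; we do not know of an earlier use of it in this stability problem.

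For single-hop networks, the tangent line inequality is due to Bonald and Massouli\'e \cite{BoMa01}, and the use of a weighted norm follows Shah, Tsitsiklis and Zhong \cite{STZ14}. Shneer and Stolyar \cite[Theorem 1]{ShSt18} gave a proof without fluid limits for related policies with Bernoulli arrivals. We add short arguments for truncated schedules and general arrivals.

\subsection{Organization}
Sections \ref{sec2} and \ref{sec3} set out the networks and the policies, and Section \ref{sec4} states the theorems. They are proved in Sections \ref{sec5} and \ref{sec6}, which can be read independently.

\section{Switch Network Notation}\label{sec2}
The links form a finite set $\mJ$, and each link has one queue. The schedules form a finite set $\mS\subset\bZ_+^\mJ$ containing $0$, whose convex hull $\coS$ has non-empty interior. The largest entry of any schedule is $\smax$. At queue sizes $Q\in\bZ_+^\mJ$, the available schedules are $\mS_Q=\{\sigma\wedge Q:\sigma\in\mS\}$, where $\wedge$ is the componentwise minimum. Their convex hull is $\langle\mS_Q\rangle$.

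\subsection{Single-hop Switched Network}
Here each packet needs one service. The queues evolve by
\[
Q(t+1)=Q(t)-\sigma(t+1)+a(t+1),\qquad \sigma(t+1)\in\mS_{Q(t)},
\]
where the arrival vectors $a(t)\in\bZ_+^\mJ$ are i.i.d.\ with finite mean $\bar a$.

Under the policies below, $Q(t)$ is a Markov chain, which need not be irreducible on $\bZ_+^\mJ$. We call it \emph{positive recurrent} if some finite set has finite expected return time from every initial state. The chain then almost surely enters a closed class of positive recurrent states. For an irreducible chain this is the usual definition.

\subsection{Multihop Switched Network}
There is a finite set $\mR$ of routes. A route $r$ is a sequence of at most $\ell$ links, and it has external arrival rate $\bar a_r\ge0$. The packets waiting at the $k$th link of route $r$ form the \emph{class} $i=(r,k)$, and we put $\bar a_i=\bar a_r$ and $i^-=(r,k-1)$. The set of classes is $\mI$, and $i\in j$ means that class $i$ waits at link $j$. For class backlogs $x\in\bR_+^\mI$, the backlog and the load of link $j$ are
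\[
q_j=\sum_{i\in j}x_i,\qquad \bar a_j=\sum_{i\in j}\bar a_i .
\]
A class is \emph{occupied} if $x_i>0$, and \emph{empty} otherwise.

\section{Switch Policies}\label{sec3}
We recall the two policies of \cite{Wa14}. In each objective, the terms belonging to empty links are omitted.

\subsection{The $(\alpha,g)$-Switch Policy}
Fix $\alpha>0$. For each link let $g_j$ be concave and strictly increasing on $\bR_+$, and finite and differentiable on $(0,\infty)$. We allow $g_j(0)=-\infty$. In state $Q$, the policy takes a solution $\bar\sigma(Q)$ of
\begin{equation}\label{opt1}
\text{maximize}\qquad\sum_{j}g_j(s_j)Q_j^\alpha\qquad\text{over}\qquad s\in\langle\mS_Q\rangle .
\end{equation}
Using fresh independent randomness, it then draws a schedule from $\mS_Q$ according to a law that depends only on $Q$ and has mean $\bar\sigma(Q)$.

\subsection{Proportional Scheduler}
This multihop policy applies \eqref{opt1} to the link backlogs, with $\alpha=1$ and $g_j=\log$. Each link picks the packets to be served uniformly at random from its queue.

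\subsubsection*{Fluid Model}
Let $\sigma^*(q)$ maximize $\sum_j q_j\log s_j$ over $s\in\coS$. Since $\coS$ contains a strictly positive vector, $\sigma_j^*(q)>0$ whenever $q_j>0$. For $i\in j$, set
\[
\lambda_i(x)=\frac{x_i}{q_j}\,\sigma_j^*(q)\quad\text{if }x_i>0,
\qquad \lambda_i(x)=0\quad\text{if }x_i=0 .
\]
A \emph{fluid solution} is a locally absolutely continuous path $x:\bR_+\to\bR_+^\mI$ such that, for almost every $t$, there are departure rates $d_i(t)$ with
\begin{equation}\label{fluid}
\dot x_i(t)=d_{i^-}(t)-d_i(t)\ \text{ for all }i,\qquad
d_i(t)=\lambda_i(x(t))\ \text{ if }x_i(t)>0 .
\end{equation}
For the first class of route $r$, we read $d_{i^-}=\bar a_r$.

In \cite{Wa14}, the formula $d_i=x_i\sigma_j^*(q)/q_j$ is written for every class, and it involves $0/0$ at an empty link. We leave the departure rates of empty classes free, so \eqref{fluid} includes the solutions obtained under any convention for this ratio. The fluid model is \emph{stable} if all solutions with $\|x(0)\|_1=1$ vanish from some common finite time onwards.

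\section{Main results}\label{sec4}
The following are Theorems 1 and 2 of \cite{Wa14}. The first is stated without a variance assumption, as anticipated in a footnote there. The second is stated with an explicit constant.

\begin{theorem}\label{thm1}
Consider a single-hop network with i.i.d.\ arrivals whose mean $\bar a$ lies in the interior of $\coS$. Under any $(\alpha,g)$-switch policy, the chain $Q(t)$ is positive recurrent.
\end{theorem}

\begin{theorem}\label{thm2}
Consider a multihop network with fixed routing whose load $(\bar a_j:j\in\mJ)$ lies in the interior of $\coS$. Then the fluid model of the Proportional Scheduler is stable.

More precisely, choose $\eta>0$ so that the load stays in $\coS$ when every $\bar a_r$ is increased by $\eta$. Every fluid solution has $x(t)=0$ for all $t\ge\tau\|x(0)\|_1$, where
\[
\tau=\frac{8\ell\smax}{\eta^2}\,\log\frac{8\ell\,|\mR|\,\smax^2}{\eta^2}.
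\]
\end{theorem}

\section{Proof of Theorem 1}\label{sec5}
We use Foster's criterion \cite[Theorem 11.3.4]{MeTw93}. It gives positive recurrence if there is a function $V\ge0$ whose one-step drift $\bE[V(Q(1))-V(Q)\mid Q(0)=Q]$ is finite at every state and is at most a negative constant outside a finite set.

\begin{proof}[Proof of Theorem \ref{thm1}]
Choose $\epsilon>0$ with $\rho=(\bar a_j+\epsilon)_j\in\coS$, and put $w_j=g_j'(\rho_j)>0$. Consider the norm
\[
V(y)=\Big(\sum_j w_j|y_j|^{1+\alpha}\Big)^{1/(1+\alpha)} .
\]
Away from $0$, its gradient is continuous and homogeneous of degree zero, and so it is bounded. For non-zero $y\ge0$ we have $\partial_jV(y)=w_jy_j^\alpha/V(y)^\alpha$. By homogeneity and compactness, there is a $\kappa>0$ with $\sum_j\partial_jV(y)\ge\kappa$ for all such $y$.

Let $\pi$ be a random element of $\mS$ with mean $\rho$, and put $s=\bE[\pi\wedge Q]\in\langle\mS_Q\rangle$. If $Q_j\ge\smax$ then $s_j=\rho_j$. If $Q_j\ge1$ then $\pi_j\wedge Q_j\ge\pi_j/\smax$, so $s_j\ge\rho_j/\smax$. Concavity and then the optimality of $\bar\sigma=\bar\sigma(Q)$ give
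\begin{align*}
\sum_j w_jQ_j^\alpha(\bar\sigma_j-\rho_j)
&\ge\sum_{j:Q_j>0}Q_j^\alpha\big(g_j(\bar\sigma_j)-g_j(\rho_j)\big)\\
&\ge\sum_{j:Q_j>0}Q_j^\alpha\big(g_j(s_j)-g_j(\rho_j)\big)\ge-B,
\end{align*}
where $B=\smax^\alpha\sum_j\big(g_j(\rho_j)-g_j(\rho_j/\smax)\big)$. Therefore, for $Q\ne0$,
\begin{equation}\label{tangent}
\nabla V(Q)\cdot(\bar a-\bar\sigma)\le-\epsilon\kappa+B\,V(Q)^{-\alpha}.
\end{equation}

By convexity, $V(Q+\Delta)-V(Q)\le\nabla V(Q+\Delta)\cdot\Delta$ for every $\Delta$, where we set $\nabla V(0)=0$. Writing $a=a(1)$, the drift of $V$ at $Q$ thus exceeds the left side of \eqref{tangent} by at most
\[
\bE\max_{\sigma\in\{0,\dots,\smax\}^\mJ}
\Big|\big(\nabla V(Q+a-\sigma)-\nabla V(Q)\big)\cdot(a-\sigma)\Big| .
\]
For fixed $a$, the maximum tends to $0$ as $\|Q\|_1\to\infty$, because $\nabla V$ depends only on direction and is uniformly continuous on the unit sphere. The maximum is also bounded by a constant multiple of $1+\|a\|_1$. By dominated convergence, its expectation tends to $0$. So the drift is at most $-\epsilon\kappa/2$ outside a finite set. It is at most $\bE V(a)<\infty$ at every state, and Foster's criterion applies.
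\end{proof}

\section{Proof of Theorem 2}\label{sec6}
Throughout this section the load lies in the interior of $\coS$. The feasible class rates form the set
\[
\mK=\Big\{v\in\bR_+^\mI:\ \text{there is }s\in\coS\text{ with }\sum_{i\in j}v_i\le s_j\text{ for all }j\Big\}.
\]
It is a compact convex subset of $[0,\smax]^\mI$, and it contains every $\lambda(x)$. The scheduler's optimization is used through the following inequality.

\begin{lemma}\label{lem:opt}
For every $x\in\bR_+^\mI$ and every strictly positive $v\in\mK$,
\[
\sum_{i:x_i>0}x_i\log\frac{v_i}{\lambda_i(x)}\le0 .
\]
\end{lemma}
\begin{proof}
Take $s$ as in the definition of $\mK$. At a link with $q_j>0$, Jensen's inequality with weights $x_i/q_j$ gives
\[
\sum_{i\in j:\,x_i>0}x_i\log\frac{v_i}{\lambda_i(x)}
\le q_j\log\sum_{i\in j:\,x_i>0}\frac{v_i}{\sigma_j^*(q)}
\le q_j\log\frac{s_j}{\sigma_j^*(q)} .
\]
The sum of the right sides is at most $0$, by the definition of $\sigma^*(q)$.
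\end{proof}

Now fix a fluid solution and write $\lambda(t)=\lambda(x(t))$. This function is measurable, since \eqref{fluid} expresses each $d_i$ through $\dot x$, and $\lambda_i=d_i1_{\{x_i>0\}}$ almost everywhere.

At almost every time, each empty class has $\dot x_i=0$, because $x_i$ is at a minimum. Such a class passes on exactly what it receives. So let $i_1,\dots,i_m$ be the classes of route $r$ that are occupied at that time, in route order. Then \eqref{fluid} becomes
\begin{equation}\label{skip}
\dot x_{i_k}=z_{k-1}-z_k\quad(1\le k\le m),\qquad\text{where } z_0=\bar a_r,\quad z_k=\lambda_{i_k}.
\end{equation}
In particular, $\mu_i:=\dot x_i+\lambda_i$ lies in $[0,\smax]$ for every class, and $\mu_i=0$ for every empty class.

\subsection{Time Averaging}
For a strictly positive $b\in\mK$, define the \emph{dissipation}
\[
D(t)=-\sum_{i:x_i(t)>0}\dot x_i(t)\log\frac{\lambda_i(t)}{b_i}.
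\]
The main step is to bound its integral by the initial backlog.

\begin{proposition}\label{prop}
For every $T>0$,
\[
\int_0^TD(t)\,dt\le\sum_i x_i(0)\log\frac{\smax}{b_i}.
\]
\end{proposition}
\begin{proof}
Within this proof, redefine $\lambda(t)=b$ for $t>T$. For $n\ge1$ and $0\le t\le T$, let
\[
v(t)=\int_t^\infty ne^{-n(u-t)}\lambda(u)\,du=\int_0^\infty e^{-y}\lambda(t+y/n)\,dy .
\]
As an average of points of $\mK$, $v(t)$ belongs to $\mK$. The first formula shows that $v$ is Lipschitz, with
\[
v_i\ge e^{-nT}b_i>0,\qquad v(T)=b,\qquad \dot v=n(v-\lambda)\ \text{ a.e.}
\]
The second formula and the continuity of translation in $L^1$ show that $v\to\lambda$ in $L^1[0,T]$ as $n\to\infty$. We pass to a subsequence along which $v\to\lambda$ almost everywhere.

The function
\[
L(t)=\sum_i x_i\log\frac{v_i}{b_i}+\frac1n\sum_i\Big(v_i-v_i\log\frac{v_i}{b_i}\Big)
\]
is absolutely continuous on $[0,T]$, and the product rule gives
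\[
\dot L=\sum_i(\mu_i-v_i)\log\frac{v_i}{b_i}+n\sum_i x_i\Big(1-\frac{\lambda_i}{v_i}\Big)\quad\text{a.e.}
\]
The last sum is at most $0$, by the inequality $1-y\le\log(1/y)$ and Lemma \ref{lem:opt}. In the definition of $L$, the first sum vanishes at $T$, and the second sum is bounded independently of $n$. Integrating, we get
\begin{equation}\label{pre}
\int_0^T\sum_i(v_i-\mu_i)\log\frac{v_i}{b_i}\,dt\le L(0)-L(T)
\le\sum_i x_i(0)\log\frac{\smax}{b_i}+O(1/n).
\end{equation}

Since $v_i,\mu_i\in[0,\smax]$, the $i$th term of the integrand is bounded below by the constant $-b_i-\smax\log(\smax/b_i)$. It also converges at almost every time. If class $i$ is occupied, then $\lambda_i>0$ and the limit is $-\dot x_i\log(\lambda_i/b_i)$. If it is empty, then $\mu_i=0$ and $v_i\to0$, so the limit is $0$. Thus the integrand converges to $D$, and Fatou's lemma applied to \eqref{pre} completes the proof.
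\end{proof}

\subsection{Fluid Stability}
It remains to bound $D$ from below while the network is non-empty. We take $b$ slightly above the arrival rates, so that it is positive even on routes with no arrivals. We use one scalar inequality, Lemma \ref{lem:route}, which is proved directly afterwards.

\begin{proof}[Proof of Theorem \ref{thm2}]
By the choice of $\eta$, the vector $(\bar a_i+\eta)_i$ lies in $\mK$, and so $\eta\le\smax$. Put
\[
c=\frac{\eta^2}{8\ell\smax},\qquad\beta=\frac{c}{|\mR|},\qquad b_i=\bar a_i+\beta .
\]
Since $0<\beta\le\eta$, the vector $b$ is strictly positive and lies in $\mK$.

Consider a time at which \eqref{skip} holds and $x\ne0$. By Lemma \ref{lem:route}, the contribution of route $r$ to $D$ satisfies
\[
\sum_{k=1}^m(z_k-z_{k-1})\log\frac{z_k}{z_0+\beta}
\ge\sum_{k=1}^m\big(\sqrt{z_k}-\sqrt{z_{k-1}}\big)^2-\beta .
\]
Lemma \ref{lem:opt}, applied to $v=(\bar a_i+\eta)_i$, shows that some occupied class has $\lambda_i\ge\bar a_i+\eta$. On its route, therefore, $\sqrt{z_k}-\sqrt{z_0}\ge\eta/(2\sqrt{\smax})$ for some $k\le\ell$. By the Cauchy--Schwarz inequality, the sum of squares for this route is at least $\eta^2/(4\ell\smax)=2c$. Adding over all routes gives $D\ge2c-|\mR|\beta=c$.

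When $x=0$ we have $D=0$. Proposition \ref{prop}, with $T\to\infty$, now bounds the total time for which the network is non-empty:
\begin{equation}\label{time}
\operatorname{Leb}\{t\ge0:x(t)\ne0\}\le\frac{\|x(0)\|_1}{c}\log\frac{\smax}{\beta}=\tau\|x(0)\|_1 .
\end{equation}
The set on the left is open in $\bR_+$, so it cannot contain the whole interval $[0,\tau\|x(0)\|_1]$. Hence $x(t_0)=0$ for some $t_0$ in that interval. Apply \eqref{time} to the fluid solution $x(t_0+\cdot)$. It is zero almost everywhere, and by continuity it is zero everywhere.
\end{proof}

\begin{lemma}\label{lem:route}
Let $m\ge0$, $z_0\ge0$ and $\beta,z_1,\dots,z_m>0$. Then
\[
\sum_{k=1}^m(z_k-z_{k-1})\log\frac{z_k}{z_0+\beta}
\ge\sum_{k=1}^m\big(\sqrt{z_k}-\sqrt{z_{k-1}}\big)^2-\beta .
\]
\end{lemma}
\begin{proof}
Put $z_{m+1}=z_0+\beta$, and read $0\log0$ as $0$. After summation by parts, the left side is
\[
z_0\log\frac{z_0+\beta}{z_1}+\sum_{k=1}^m z_k\log\frac{z_k}{z_{k+1}}
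\ \ge\ \sum_{k=0}^m z_k\log\frac{z_k}{z_{k+1}} .
\]
For $y\ge0$ and $y'>0$, the inequality $\log u\ge2(1-u^{-1/2})$ gives
\[
y\log\frac{y}{y'}\ge2y-2\sqrt{yy'}=\big(\sqrt y-\sqrt{y'}\big)^2+y-y' .
\]
Apply this to each term. The linear parts add up to $z_0-z_{m+1}=-\beta$, and we discard the last square.
\end{proof}

\section{Conclusions and Future Work}
At an interior load, a non-empty network always serves some class faster than that class's route is fed. This forces dissipation at a fixed positive rate. Comparing the service rates with their own time average shows that the total dissipation is at most a multiple of the initial backlog, and fluid stability follows.

Like the theorem it reproves, Theorem \ref{thm2} concerns the fluid model with random service within each queue. It would be interesting to know whether time averaging also shortens the FIFO analysis of \cite{BDW14}. Another question is whether a discrete version can give positive recurrence of the multihop chain without a fluid limit.

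\end{document}
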